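# On Semialgebraic Sets, QCQP Lifts and the Number of Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many quadratic constraints are needed, in the worst case, to model a semialgebraic set when auxiliary variables and linear constraints are not counted. Every semialgebraic set of dimension $d\ge1$ is an affine image of the intersection of a polyhedron with $d+2$ quadrics, whatever its degree, its ambient dimension and the length of its description. The number $d+2$ cannot be lowered, even for graphs of polynomials. For compact semialgebraic subsets of $\mathbb R^m$, $m\ge2$, the exact worst case is $m+1$. The general construction uses real coefficients, and we do not bound its number of variables. For a polynomial program in $d$ variables we also give an explicit formulation with $d+1$ second-order cone constraints and one nonconvex quadratic constraint. Its size is polynomial in $d$, the degree, and the numbers of monomials and constraints.

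**Keywords** QCQP · Extended formulation · Semialgebraic set · Polynomial optimization · Constraint qualification

## 1 Introduction

Every polynomial optimization problem becomes a quadratically constrained quadratic program (QCQP) once enough auxiliary variables are introduced [16]. The usual construction spends one quadratic equation on each new monomial. Burer and Dong [6], for bounded feasible sets, and Bai, Mitchell and Pang [2], in general, showed that the nonconvexity of a QCQP can be moved into a single constraint that has no Slater point. The other constraints become convex, but their number does not decrease.

That number is a basic measure of the complexity of a QCQP. Systems of a fixed number of quadratic equations can be solved in polynomial time [3,9], and the topology of projections of sets with few quadratic constraints is restricted [4]. A quadratic that is nonnegative on a polyhedron vanishes there on a finite union of polyhedra [2, Corollary 3], so one constraint without a Slater point produces nothing curved. This raises the question of what a few degenerate quadratic constraints can express together.

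We show that $d+2$ of them, with linear constraints, express every semialgebraic set of dimension $d\ge1$, and that $d+1$ do not. The closest statement of this type that we know is the Bröcker–Scheiderer theorem [5, Sections 6.5 and 10.4]. It bounds the number of inequalities describing a basic semialgebraic set in terms of the dimension, but leaves their degrees uncontrolled. We know of no earlier bound on the number of quadratic constraints that is independent of the degree of the set. Over the complex numbers there is none, because $k$ quadrics yield only varieties of degree at most $2^k$; this is the principle behind Strassen's degree bound [17].

Section 2 states the main theorem and gives two elementary constructions. The first handles polynomial programs with $d+2$ constraints. The second handles all semialgebraic sets with $d+3$ constraints and no linear inequalities.

Reaching $d+2$ for all sets is harder, since an algebraic variety need not have a rational parametrization. In Section 3 we parametrize every smooth real variety locally by a hypersurface defined through a Schur complement. In Section 4 we make this hypersurface the set of Lagrange multipliers of a degenerate quadratic system, and then join the local pieces without additional quadratic constraints.

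Section 5 proves the matching lower bound: a set modeled with fewer constraints has a subvariety of small degree in its Zariski closure. Section 6 specializes the results to compact sets, completely positive programs, rank-one constraints and mixed-integer formulations.

## 2 Two Classes of Quadratic Lifts

A quadratic is a real polynomial of degree at most two, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We use standard facts about semialgebraic sets [5] and algebraic varieties [10].

For a nonzero exponent vector $\alpha$, let $i(\alpha)$ be the first index with $\alpha_i>0$, and put $\alpha'=\alpha-e_{i(\alpha)}$. For a polynomial $f$, the expression $f[z]$ is obtained by replacing the monomial with exponent $\alpha$ by a variable $z_\alpha$.

**Definition 1** A *lift* of $S\subseteq\mathbb R^m$ with $k$ quadrics is a representation
$$S=\pi\big(\{x\in P: q_1(x)=\dots=q_k(x)=0\}\big),$$
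where $P\subseteq\mathbb R^N$ is a polyhedron, $\pi$ is affine and the $q_i$ are quadratics. The lift is *pure* if $P=\mathbb R^N$. The least $k$ over all lifts of $S$ is denoted by $\kappa(S)$.

A slack variable turns a quadratic inequality into an equation, so lower bounds on $\kappa$ also apply to formulations with inequalities. Let
$$V_{d,D}=\{(t^\alpha)_{1\le|\alpha|\le D}:t\in\mathbb R^d\}.$$

**Theorem 1** *Let $d\ge1$.*

(a) *Every semialgebraic set $S$ of dimension at most $d$ satisfies $\kappa(S)\le d+2$. The lift can also be written with $d+2$ quadratic inequalities in place of the equations.*

(b) *Equality holds for every $d$-dimensional semialgebraic subset of either of the following sets:*

- *$V_{d,D}$, where $D\ge\max\{5,d+1\}$;*
- *the graph of $t_1^{D}+t_2^{D^2}+\dots+t_d^{D^d}$, where $D=2^{d+1}+1$.*

Parts (a) and (b) are proved in Sections 4 and 5. We first consider the polynomial program
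$$\underset{t\in\mathbb R^d}{\text{minimize}}\ f_0(t)\quad\text{subject to}\quad f_j(t)\le0,\quad j=1,\dots,I,\tag{1}$$
of degree at most $D$, in which $s$ distinct monomials occur. Following [2], an *nSp0-QCQP* has linear and convex conic constraints and one further constraint $q\le0$, where the quadratic $q$ is nonnegative wherever the other constraints hold.

**Theorem 2** *Problem (1) is equivalent to an nSp0-QCQP with a linear objective and $O(d^2+dsD+I)$ variables, whose cone is the product of an orthant and $d+1$ second-order cones. The two feasible sets are in a bijection that preserves objective values.*

*Proof* Let $\mathcal A$ be the smallest set that contains $0,e_1,\dots,e_d$ and the exponents in (1), and is closed under $\alpha\mapsto\alpha'$. Then $|\mathcal A|\le1+d+sD$. For $i=0,\dots,d$, introduce a scalar $a_i$ and a vector $u^i=(z^i,w^i)$ whose two parts are indexed by $\mathcal A$ and $\mathcal A\setminus\{0\}$. Minimize $f_0[z^0]$ subject to $f_j[z^0]\le0$ for all $j\ge1$ and
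$$\|u^i\|\le a_i\quad(0\le i\le d),\qquad \Big(\sum_ia_i\Big)^2-\Big\|\sum_iu^i\Big\|^2\le0,$$
$$z^0_0=1,\qquad w^{i(\alpha)}_\alpha=z^0_{\alpha'},\qquad z^0_\alpha=z^{i(\alpha)}_{\alpha'}-w^0_\alpha\quad(\alpha\ne0).$$

By the triangle inequality, the quadratic is nonnegative on the cones. Since $u^0\neq0$, it vanishes exactly when $a_i=\|u^i\|$ and $u^i=\tau_iu^0$ with $\tau_i\ge0$ for all $i$. The equations for $\alpha=e_i$ give $\tau_i>0$. The linear equations then say that
$$w^0_\alpha=z^0_{\alpha'}/\tau_{i(\alpha)},\qquad z^0_\alpha=t^\alpha,\qquad\text{where } t_i=\tau_i-1/\tau_i.$$
The map $\tau\mapsto\tau-1/\tau$ is a bijection from $(0,\infty)$ to $\mathbb R$, and the result follows. □

To treat general sets we use the following standard reduction.

**Lemma 1** *A semialgebraic set of dimension at most $d$ is a finite union of linear images of sets $W(\mathbb R)$, where each $W$ is a smooth irreducible quasi-affine variety over $\mathbb R$ of dimension at most $d$.*

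*Proof* The set is a finite union of sets $\{f=0,\ g_1>0,\dots,g_l>0\}$. Each is a projection of the real algebraic set $\{f=0,\ u_j^2g_j=1\ \forall j\}$, which has the same dimension. Stratify the Zariski closure of the latter into smooth irreducible varieties. □

**Proposition 1** *Every semialgebraic set $S$ of dimension at most $d$ has a pure lift with $d+3$ quadrics.*

*Proof* Call a set $Y=\{t\in\mathbb R^{d+1}:f(t)=0,\ g(t)\ne0\}$, where $f$ is a nonzero polynomial, a *piece*. It comes with a map $h/g$, where $h$ is a polynomial vector. Every irreducible variety is birational to a hypersurface. Lemma 1 and induction on dimension therefore show that $S$ is the union of the images of finitely many pieces $Y_j$.

The pieces can be made disjoint. Suppose those already placed lie in $\{F=0\}$, with $F\neq0$. After a generic translation, the next piece $Y$ meets $\{F=0\}$ in smaller dimension. Keep $Y\cap\{F\ne0\}$, replace $F$ by $Ff$, and repeat with the remainder of $Y$.

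Write the complement of $\bigcup_jY_j$ as a finite union of sets $\{\tilde f_l=0,\ \tilde g_l\ne0\}$. The system
$$g_j(t)\big(g_j(t)x-h_j(t)\big)=f_j(t)w_j\quad\forall j,\qquad \tilde g_l(t)=\tilde f_l(t)\tilde w_l\quad\forall l$$
is solvable in $(w,\tilde w)$ exactly when $t\in Y_j$ and $x=h_j(t)/g_j(t)$ for some $j$.

Let $z$ list the products of the entries of $(1,x,w,\tilde w)$ with all monomials in $t$ up to a sufficiently large degree. The system and the recursions defining $z$ are linear in $(z,U)$, where $U=tz^T$. Now impose the $d+3$ equations
$$\|z\|^2=a^2,\qquad Uz=ab,\qquad\|U\|^2=\|b\|^2,\qquad(a,b)\in\mathbb R\times\mathbb R^{d+1}.$$
They imply $a\ne0$ and $\|aU-bz^T\|^2=0$, so $U=tz^T$ with $t=b/a$. Conversely, if $U=tz^T$, they hold with $a=\|z\|$ and $b=at$. Finally, eliminate the linear equations by parametrizing their solutions. □

## 3 Local Models of Real Varieties

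In this section $X$ is a smooth, geometrically irreducible projective variety over $\mathbb R$ of dimension $d\ge1$, and $p\in X(\mathbb R)$. A map *parametrizes $X$ near $p$* if it sends $0$ to $p$ and is a homeomorphism from a neighborhood of $0$ in its domain onto a neighborhood of $p$ in $X(\mathbb R)$.

The first lemma is a variant of Scheiderer's result on totally real divisors [15].

**Lemma 2** *There are real forms $G_1,\dots,G_d$ whose zero sets meet $X(\mathbb C)$ transversally in finitely many points, all of which are real and one of which is $p$.*

*Proof* By Bertini's theorem, $d-1$ general real hyperplanes $G_1=\dots=G_{d-1}=0$ through $p$ cut $X$ transversally in a smooth, geometrically irreducible curve $C$. Let $\gamma$ be its genus and $J$ its Jacobian. The identity component $J_0$ of the compact group $J(\mathbb R)$ is a torus of dimension $\gamma$.

Take disjoint open arcs $I,I'$, avoiding $p$, in the component of $C(\mathbb R)$ that contains $p$. Consider the sum maps
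$$(p_1,\dots,p_l)\mapsto\sum_j[p_j-p]\in J_0 .$$
Each arc is Zariski dense in $C$, and $C^\gamma\to J$ is surjective. Hence the sums of $\gamma$ distinct points of $I'$ cover a nonempty open set $O'\subseteq J_0$, and likewise for $I$. Sufficiently many copies of a nonempty open subset of a torus add up to the whole torus. Thus $I^l\to J_0$ is surjective for all large $l$.

Let $H$ be the hyperplane class, and let $e$ be a large multiple of the number of components of $J(\mathbb R)$. Then $c=[eH-e\deg(C)\,p]$ lies in $J_0$. Put $l=e\deg(C)-\gamma-1$. The tuples in $I^l$ with sum in $c-O'$ form a nonempty open set, so one of them has distinct entries.

These $l$ points, suitable $\gamma$ points of $I'$, and $p$ form a reduced divisor linearly equivalent to $eH$. For large $e$, it is cut out on $C$ by a form $G_d$ of degree $e$. The divisor is real, so $G_d$ can be replaced by its real or imaginary part. □

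The arrowhead matrix in the next proof is a device of Fiedler [7].

**Lemma 3** *There are a symmetric matrix $M(y)$ of polynomials in $y\in\mathbb R^d$ and a rational map $\varphi(y,z)$ into an affine chart with the following properties. The largest eigenvalue $\zeta(y)$ of $M(y)$ is simple at $y=0$. The map $\varphi$ is regular at $(0,\zeta(0))$, and $y\mapsto\varphi(y,\zeta(y))$ parametrizes $X$ near $p$.*

*Proof* Let $n$ be the number of points in Lemma 2. Choose a real linear form $G_0$ that vanishes at none of them, and work in the chart $G_0=1$. By the inverse function theorem, the equations $G_i=y_i$ have a solution $p(y)\in X(\mathbb R)$ that parametrizes $X$ near $p$.

Let $\mathcal O$ be the ring of real rational functions of $y$ that are regular at $0$. The equations $G_i=y_iG_0^{\deg G_i}$ define a closed subscheme of $X\times\operatorname{Spec}\mathcal O$. It is proper over $\mathcal O$, and its closed fiber consists of our $n$ reduced real points. It is therefore finite over $\mathcal O$ and contained in the chart.

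Choose a polynomial $z$ on the chart whose values at these points are $z_1<\dots<z_n=z(p)$. By Nakayama's lemma, $1,z,\dots,z^{n-1}$ generate the coordinate ring of the subscheme as an $\mathcal O$-module. Consequently:

- the chart coordinates are given by a vector $\varphi(y,z)$ of polynomials in $z$ over $\mathcal O$;
- $z$ satisfies a monic equation $F(y,z)=0$ of degree $n$ over $\mathcal O$.

The roots of $F(0,\cdot)$ are $z_1,\dots,z_n$. So for small $y$, the number $z(p(y))$ is the largest root of $F(y,\cdot)$, and $p(y)=\varphi(y,z(p(y)))$.

Pick $a_j\in(z_j,z_{j+1})$ for $j<n$. Partial fractions give
$$\frac{F(y,z)}{\prod_j(z-a_j)}=z-f_0(y)-\sum_{j=1}^{n-1}\frac{f_j(y)}{z-a_j},\qquad f_j\in\mathcal O.\tag{2}$$
By interlacing, $f_j(0)>0$ for $j\ge1$.

We next make these $f_j$ sums of squares. Write $f_j=P_j/Q_j^2$ with $Q_j(0)\neq0$, $P_j(0)>0$ and $\deg P_j\le2\nu$. As $\varepsilon\to0$, the polynomial
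$$(1+\|y\|^2)^{2\nu}\,P_j\big(\varepsilon y/(1+\|y\|^2)\big),$$
which has degree at most $4\nu$, tends to $P_j(0)(1+\|y\|^2)^{2\nu}$. The limit is a positive combination of the squares of all monomials of degree at most $2\nu$, so it is interior to the cone of sums of squares. Fix a small $\varepsilon>0$ and substitute $\varepsilon y/(1+\|y\|^2)$ for $y$ throughout. This is a local diffeomorphism at $0$. Afterwards $f_j=\|m_j\|^2$ for $j\geq1$, with vectors $m_j$ over $\mathcal O$.

Set
$$M=\begin{pmatrix}f_0&m_1^T&\cdots&m_{n-1}^T\\ m_1&a_1I&&\\ \vdots&&\ddots&\\ m_{n-1}&&&a_{n-1}I\end{pmatrix}.$$
At the largest root $z$ of $F(y,\cdot)$, the trailing block of $zI-M$ is positive definite, and its Schur complement (2) is zero. Thus that root is the largest eigenvalue of $M$, and it is simple. Finally, multiply $M$ by a common denominator that is positive at $0$, and rescale the second argument of $\varphi$ accordingly. □

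We now pass from a polynomial matrix to a linear one. Schur complement realizations of rational functions are classical; see, for example, [12]. Here the eliminated block must be positive definite.

**Definition 2** A symmetric matrix function $A(\lambda)$, defined near $0\in\mathbb R^{d+1}$, is *realizable* if
$$\xi^TA(\lambda)\xi=\min_wL(\lambda;\xi,w)$$
for all $\xi$ and all small $\lambda$. Here $L$ is affine in $\lambda$ and is a quadratic form in $(\xi,w)$, and $L(0;0,\cdot)$ is positive definite.

A realizable function is rational and regular at $0$. Affine functions are realizable, as are sums of realizable functions. So is the product of a realizable scalar function and a constant positive semidefinite matrix, as one sees by splitting the matrix into terms of rank one.

For a linear form $\ell$ in $(\xi,w)$, the term $-\lambda_i^2\ell^2$ may be added to $L$ at the cost of one more auxiliary variable, because
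$$-\lambda_i^2\ell^2=\min_{w'}\,(w'^2+2\lambda_i\ell w').\tag{3}$$

**Lemma 4** *There is a realizable scalar function $\Phi$, with $\Phi(0)=0$ and $\nabla\Phi(0)\ne0$, such that the restriction to*
$$\Lambda=\{\lambda\in\mathbb R^{d+1}:\Phi(\lambda)=\|\lambda\|^2\}$$
*of some rational map, regular at $0$, parametrizes $X$ near $p$.*

*Proof* Take $M,\zeta,\varphi$ from Lemma 3 and an integer $n\ge\max\{1,\deg M\}$. Write $\lambda=(y,s)$ and $\tau=(1,y)$.

On $\bigoplus_{j=0}^n(\mathbb R^{d+1})^{\otimes j}$, let $T$ map $v$ to $\tau\otimes v$ for $j<n$ and vanish on the last summand. Put
$$H(\lambda)=(3+s)I-T-T^T.$$
This matrix is affine in $\lambda$, and $H(0)\succ0$ because $\|T\|=\|\tau\|$.

Let $e_0$ be the vector $1$ in the summand $j=0$. The span of the vectors $\tau^{\otimes j}$ is invariant under $H$. The last component of $H^{-1}e_0$ is therefore $\omega(\lambda)\tau^{\otimes n}$, where $\omega$ is rational and regular at $0$. The Neumann series gives $\omega(0)>0$.

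Write $M(y)=\sum_lf_l(y)u_lu_l^T$ with constant unit vectors $u_l$ and polynomials $f_l$ of degree at most $n$. All monomials of degree at most $n$ occur in $\tau^{\otimes n}$, so there are constant vectors $b_l$ with $2b_l^TH^{-1}e_0=\omega f_l$. Put $\psi_l=b_l^TH^{-1}b_l+e_0^TH^{-1}e_0$. Then
$$\psi_l+\omega f_l=(b_l+e_0)^TH^{-1}(b_l+e_0).$$
For any constant $b$, the function $-b^TH^{-1}b$ is realized by $w^THw+2\xi b^Tw$. Hence, for any constant $c_0$, the matrix
$$A(\lambda)=(s+c_0)I-\sum_l\Big[(\psi_l+\omega f_l)\,u_lu_l^T+\psi_l\,(I-u_lu_l^T)\Big]$$
has a realization $L(\lambda;v,w)$ that satisfies
$$\partial_sL=\|v\|^2+\|w\|^2.\tag{4}$$
Moreover,
$$A(\lambda)=\omega(\lambda)\big(z(\lambda)I-M(y)\big),\qquad\text{where } z(\lambda)=\Big(s+c_0-\sum_l\psi_l\Big)\Big/\omega .$$

Choose $c_0$ so that $z(0)=\zeta(0)$. Then $A(0)\succeq0$, and its kernel is spanned by a unit vector $v_0$. Write $v=\xi v_0+v'$ with $v'\perp v_0$, and regard $v'$ as auxiliary. The form $L$ is positive definite in $(v',w)$ at $\lambda=0$, so it now realizes a scalar function $\Phi_0$, which is a Schur complement of $A$. Near $0$, we have $\Phi_0(\lambda)=0$ exactly when $z(\lambda)=\zeta(y)$. By (4), $\partial_s\Phi_0(0)\ge1$.

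Define
$$\Phi(\lambda)=\Phi_0(y,s-\|\lambda\|^2)+\|\lambda\|^2 .$$
By (4), $\xi^2\Phi(\lambda)$ is the minimum over $(v',w)$ of $L-\|\lambda\|^2(\|v'\|^2+\|w\|^2)$. So $\Phi$ is realizable by (3). Also $\Phi(0)=0$ and $\partial_s\Phi(0)\ge1$, so near $0$ the set $\Lambda$ is a graph over $y$. On this graph, the rational map $\varphi\big(y,z(y,s-\|\lambda\|^2)\big)$ equals $\varphi(y,\zeta(y))$. □

## 4 Representation by $d+2$ Quadratic Constraints

We construct a function $E$ that is nonnegative for $\lambda\in\Lambda$, and use the $d+2$ equations $E=0$, $\nabla_\lambda E=0$. The correction term in (6) below follows the idea of Fletcher's exact penalty function [8].

**Proposition 2** *Let $\Phi$ and $\Lambda$ be as in Lemma 4, and let $n\ge1$. There are a polytope $P$, a quadratic map $q=(q_0,q')$ into $\mathbb R\times\mathbb R^{d+1}$, and a constant $C$ with*
$$q_0\ge-C\|q'\|\quad\text{on }P,\tag{5}$$
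*such that the zero set of $q$ in $P$ projects onto $\{(\lambda^\alpha)_{1\le|\alpha|\le n}:\lambda\in\Lambda_0\}$. Here $\Lambda_0$ is a neighborhood of $0$ in $\Lambda$, which can be taken arbitrarily small.*

*Proof* *Step 1: an equation for $\Lambda$.* Put $\Theta=\Phi-\|\lambda\|^2$. Choose orthonormal coordinates $\lambda=(t,\sigma)\in\mathbb R^d\times\mathbb R$ in which the linear part of $\Theta$ is $c\sigma$, with $c>0$. Near $0$, the set $\Lambda$ is a smooth graph $\lambda(t)=(t,\sigma(t))$.

The numerator of $\Theta$, suitably scaled, is $\sigma+\sigma\ell(\lambda)-B(t)+O(\|\lambda\|^3)$, where $\ell$ is a linear form and $B$ is a quadratic form. Multiplying by $1-\ell$ gives a polynomial
$$\theta(\lambda)=\sigma-B(t)-f(\lambda)$$
that vanishes on $\Lambda$ near $0$, where $f$ has no terms of degree below three. We may assume $n\ge\deg f$.

*Step 2: an exact penalty for $f$.* Introduce variables $z_\alpha$ for $1\le|\alpha|\le n$. Set $z_0=1$ and
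$$r_\alpha=z_\alpha-\lambda_{i(\alpha)}z_{\alpha'}.$$
Telescoping gives $z_\beta-\lambda^\beta=\sum_\alpha\lambda^{\beta-\alpha}r_\alpha$, where $\alpha$ runs through the nonzero terms of $\beta,\beta',\beta'',\dots$. Hence
$$f[z]-f(\lambda)=\sum_\alpha f^\alpha(\lambda)r_\alpha$$
for polynomials $f^\alpha$ of degree at most $n$. When $|\alpha|=1$, the polynomial $f^\alpha$ has no terms of degree below two. Applying the same identity to each $f^\alpha$ gives
$$f[z]-\sum_\alpha f^\alpha[z]\,r_\alpha=f(\lambda)+R_\lambda(r),\tag{6}$$
where $R_\lambda$ is a quadratic form whose coefficients are polynomials in $\lambda$.

If $f^\alpha_\beta$ denotes the coefficient of $\lambda^\beta$ in $f^\alpha$, then $R_0(r)=-\sum_{\alpha,\beta\ne0}f^\alpha_\beta r_\alpha r_\beta$. This has no term with $|\alpha|=|\beta|=1$. Put $K_\alpha=1/(2c(d+1))$ for $|\alpha|=1$, and take the other $K_\alpha$ sufficiently large. Then
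$$R^+_\lambda(r)=R_\lambda(r)+\sum_\alpha K_\alpha r_\alpha^2$$
is positive definite at $\lambda=0$, and hence for all small $\lambda$.

*Step 3: the function $E$.* By (3), the functions $\Theta$ and $\Theta+\lambda_i^2$ have realizations $L_0$ and $L_i$. With $x=(z,\xi,w)$, where $\xi$ is a scalar, define
$$\begin{aligned}E(\lambda,x)={}&B(t)-\sigma+f[z]-\sum_\alpha f^\alpha[z]\,r_\alpha+L_0(\lambda;\xi,w_0)\\&+\sum_\alpha K_\alpha\Big(z_\alpha^2-2\lambda_{i(\alpha)}z_\alpha z_{\alpha'}+L_{i(\alpha)}(\lambda;z_{\alpha'},w_\alpha)\Big).\end{aligned}$$
For small $\lambda$ there is a unique minimizer in $w$, and (6) gives
$$\min_wE=-\theta(\lambda)+R^+_\lambda(r)+\Theta(\lambda)\Big(\xi^2+\sum_\alpha K_\alpha z_{\alpha'}^2\Big).\tag{7}$$
Thus $E(\lambda(t),x)\ge0$ for all small $t$ and all $x$. Equality holds exactly when $z_\alpha=\lambda(t)^\alpha$ for all $\alpha$ and $w$ is the minimizer.

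*Step 4: the quadrics.* The function $E$ has the form $B(t)+E_0(x)+\lambda^TE_1(x)$, with $E_0$ and $E_1$ quadratic. Therefore
$$q'=\nabla_\lambda E=(\nabla B(t),0)+E_1(x),\qquad q_0=E-\lambda^T\nabla_\lambda E=E_0(x)-B(t)$$
are quadratic in $(t,x)$ and do not involve $\sigma$. For small $t$,
$$q_0+\lambda(t)^Tq'=E(\lambda(t),x)\ge0.\tag{8}$$

We claim that, for small $t$, the equation $q(t,x)=0$ holds exactly when $E=\partial_\sigma E=0$ at $(\lambda(t),x)$. One direction follows from (8). For the other, the nonnegative function $E(\lambda(\cdot),x)$ has a local minimum at $t$. Hence $\nabla_tE+\partial_\sigma E\,\nabla\sigma(t)=0$. This gives $q'=0$, and then $q_0=0$ by (8).

At a zero of $E(\lambda(t),\cdot)$, the variable $w$ is optimal, so $\partial_\sigma E$ can be computed from (7). Since $r=0$ there, the condition $\partial_\sigma E=0$ reads
$$\xi^2=\frac{\partial_\sigma\theta}{\partial_\sigma\Theta}(\lambda(t))-\sum_\alpha K_\alpha\lambda(t)^{2\alpha'}.$$
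At $t=0$ the right side equals $1/c-1/(2c)>0$. So for every $t$ in a small closed cube around $0$, the system $q(t,x)=0$ has exactly two solutions. They are bounded uniformly in $t$, and both have $z_\alpha=\lambda(t)^\alpha$.

Let $P$ be the product of this cube with a box containing all these solutions. Inequality (5) follows from (8). □

*Proof of Theorem 1(a)* We may assume $S\neq\emptyset$. Apply Lemma 1 and discard the varieties $W$ without real points. Multiply the others by affine spaces so that they have dimension $d$. By resolution of singularities [13], each $W$ is an open subset of a smooth irreducible projective variety $X$ over $\mathbb R$. Since $X$ is smooth and has a real point, it is geometrically irreducible.

Let $G$ be the sum of the squares of real forms of equal degree that define $X\setminus W$. The affine open set $\{G\ne0\}$ lies in $W$ and has the same real points. Its regular functions are quotients of forms by powers of $G$. So the part of $S$ that comes from $W$ is
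$$\{h(p)/g(p):p\in X(\mathbb R),\ g(p)>0\},$$
where $g$ is a power of $G$ and $h$ is a vector of forms of the same degree as $g$.

For each $p\in X(\mathbb R)$, compose $g$ and $h$ with the parametrization of Lemma 4. Multiply both by a common denominator that is positive near $0$. They become polynomials in $\lambda$, and hence affine functions on the zero set in Proposition 2 when $n$ is large enough.

Each $X(\mathbb R)$ is compact, so finitely many of the resulting neighborhoods cover it. We obtain finitely many polytopes $P_j$, quadratic maps $q^j$ satisfying (5), and affine maps $g_j,h_j$ with
$$S=\bigcup_j\{h_j(x)/g_j(x):x\in P_j,\ q^j(x)=0,\ g_j(x)>0\}.\tag{9}$$

It remains to form this union. Let $(s_j,x_j)$ range over the polyhedral cone $\{s_j\ge0,\ x_j\in s_jP_j\}$. Use $s_j$ to homogenize $q^j$ to a vector of quadratic forms $Q^j=(Q^j_0,Q'^j)$, and $g_j,h_j$ to linear maps $\hat g_j,\hat h_j$. For a sufficiently large $C$, on each cone,
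$$\|Q^j\|\le Cs_j^2,\qquad Q_0^j\ge-C\|Q'^j\|.$$
Define
$$\Pi=\sum_{j<l}s_js_l,\qquad Q'=\sum_jQ'^j,\qquad Q_0=\sum_jQ^j_0+(C^2+C+1)\Pi.$$

Suppose, say, that $s_1$ is the largest of the $s_j$. Then $\sum_{j>1}s_j^2\le\Pi$, so
$$Q_0^1\ge-C\|Q'\|-C^2\Pi,\qquad \sum_{j>1}Q_0^j\ge-C\Pi .$$
Hence, on the product of the cones,
$$Q_0\ge-C\|Q'\|+\Pi.\tag{10}$$

Impose the $d+2$ equations $(Q_0,Q')=0$ and the linear equation $\sum_j\hat g_j=1$. By (10), exactly one $s_j$ is nonzero. The constraints then say that $x=x_j/s_j$ lies in $P_j$, with $q^j(x)=0$ and $s_jg_j(x)=1$. At such a point, $\sum_l\hat h_l=h_j(x)/g_j(x)$. Conversely, every point of (9) arises in this way, by taking $s_j=1/g_j(x)$. We have constructed a lift of $S$.

Finally, choose a full-dimensional simplicial cone in $\mathbb R^{d+2}$ whose nonzero points satisfy $Q_0<-C\|Q'\|$. Membership of $(Q_0,Q')$ in this cone is a system of $d+2$ quadratic inequalities. By (10), it is equivalent to $(Q_0,Q')=0$. □

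## 5 Lifts with Fewer Quadratic Constraints

A zero of a quadratic map $q:\mathbb R^N\to\mathbb R^k$ is *regular* if the Jacobian has rank $k$ there. The *index* of a quadratic form is its number of negative eigenvalues. We use two known results.

- If $Q$ is a vector of $l\ge1$ real quadratic forms and $\mu^TQ$ has index at least $l$ for every $\mu\ne0$, then $Q$ has a regular zero (Agrachev and Sachkov [1, Chapter 20]).
- Each irreducible component of an intersection of $k$ complex quadrics has degree at most $2^k$. Passing from an irreducible variety to the closure of an affine image does not increase the degree [11].

**Lemma 5** *Suppose $x$ is a zero of $q$ that is not in the closure of the regular zeros. Then there is $\mu\ne0$ such that $\mu^Tq$ has zero gradient at $x$ and its Hessian has index at most $k-1$.*

*Proof* Translate $x$ to $0$. After a linear change of coordinates in $\mathbb R^k$, write $q=(q^a,q^b)$, where $Dq^a(0)$ is surjective and $q^b$ consists of $l\ge1$ quadratic forms.

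Suppose the restriction of $q^b$ to $\ker Dq^a(0)$ has a regular zero $v$. The polynomial map $(\varepsilon,u)\mapsto(q^a(\varepsilon u)/\varepsilon,\ q^b(u))$ vanishes at $(0,v)$ and has surjective derivative in $u$ there. The implicit function theorem gives regular zeros $\varepsilon u(\varepsilon)$ of $q$ that tend to $0$, a contradiction.

So some nontrivial combination of the entries of $q^b$ has index at most $l-1$ on $\ker Dq^a(0)$. This subspace has codimension $k-l$, and the claim follows. □

**Proposition 3** *Let $\Omega\subseteq\mathbb R^N$ be open and semialgebraic, let $q:\mathbb R^N\to\mathbb R^k$ be quadratic, and let $\pi$ be affine. Put $Z=\{x\in\Omega:q(x)=0\}$. Suppose $d=\dim\pi(Z)\ge1$ and $k\le d+1$. Then the complex Zariski closure of $\pi(Z)$ contains an irreducible variety $Y$ such that either*

(i) *$e=\dim Y\ge1$ and $\deg Y\le2^{e+k-d}$, or*

(ii) *$k=d+1$ and $Y$ is a curve of degree at most $d$.*

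*Proof* We use induction on $k$. Let $Z_{\rm reg}$ be the set of regular zeros in $Z$.

*Case 1: $\dim\pi(Z_{\rm reg})=d$.* This includes $k=0$. At some regular zero $x$, the linear part of $\pi$ is injective on a $d$-dimensional subspace of $\ker Dq(x)$. Restrict to the affine space through $x$ spanned by this subspace and a complement of $\ker Dq(x)$.

There $x$ is a smooth point of a $d$-dimensional component of the complex zero set, and the real points near $x$ are Zariski dense in that component. The closure of its image has dimension $d$ and degree at most $2^k$. This is (i).

*Case 2: $\dim\pi(Z_{\rm reg})<d$.* Write $\mu^Tq(x)=\hat x^TH(\mu)\hat x$, where $\hat x=(1,x)$ and $H(\mu)$ is symmetric and linear in $\mu$. Put
$$Z_\mu=\{x\in Z:H(\mu)\hat x=0\}.$$
The points of $Z$ outside the closure of $Z_{\rm reg}$ have a $d$-dimensional image. By Lemma 5, each lies in some $Z_\mu$ for which $\|\mu\|=1$ and $H(\mu)$ has index at most $k-1$.

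Partition the set of unit vectors satisfying this index bound into finitely many smooth semialgebraic manifolds on which $H$ has constant rank. For one of them, say $\Sigma$, the set $\bigcup_{\mu\in\Sigma}\pi(Z_\mu)$ has dimension $d$. Let $r=\dim\Sigma$. Then
$$d':=\max_{\mu\in\Sigma}\dim\pi(Z_\mu)\ge d-r .$$

Let $\mu(s)$ be a smooth curve in $\Sigma$ with $\mu(0)=\mu$. Since the rank is constant, each $v\in\ker H(\mu)$ extends to a smooth $v(s)$ with $H(\mu(s))v(s)=0$. Differentiating and multiplying by $v^T$ gives $v^TH(\dot\mu(0))v=0$.

Hence $\nu^Tq$ vanishes on the affine space $\{x:H(\mu)\hat x=0\}$ for every $\nu$ in the $(r+1)$-dimensional space $\mathbb R\mu\oplus T_\mu\Sigma$. So $Z_\mu$ is defined, in an open subset of that affine space, by only $k'=k-r-1$ quadrics.

If $d'\ge1$, apply the induction hypothesis to a $Z_\mu$ that attains $d'$. Since $k'-d'\le k-d-1\le0$, we obtain (i).

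Suppose now that $d'=0$. Then $d\le r\le k-1\le d$, so $k=d+1$ and $\Sigma$ is open in the unit sphere. For $\mu$ in the open cone over $\Sigma$, all of $q$ vanishes on $\{x:H(\mu)\hat x=0\}$. If $Z_\mu\ne\emptyset$, then $\pi$ is constant on this affine space; call its value $\psi(\mu)$.

Constant rank shows that $\psi$ is smooth on an open domain. Its image has dimension $d\geq1$, so its derivative at some $\mu$ in some direction $\nu$ is nonzero. Fix $x\in Z_\mu$, and put $A=H(\mu)$ and $B=H(\nu)$.

We finish with an argument from Kronecker's theory of singular pencils. By Cramer's rule there is a polynomial vector $v(s)=\sum_{j=0}^ns^jv_j$ with $(A+sB)v(s)=0$ and $v_0=\hat x$. Take $n$ minimal. Then $Av_0=0$ and $Av_{j+1}=-Bv_j$.

The vectors $v_1,\dots,v_n$ are independent modulo $\ker A$. Otherwise $A\sum_{j=1}^lc_jv_j=0$ for some $1\le l\le n$ with $c_l=1$. The vectors
$$\tilde v_i=\sum_{j=0}^ic_{l-j}v_{i-j}\qquad(0\le i<l)$$
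would satisfy $\tilde v_0=\hat x$, $A\tilde v_{i+1}=-B\tilde v_i$ for $i<l-1$, and $B\tilde v_{l-1}=0$. This contradicts the minimality of $n$.

For $s\ne s'$, both $v(s)^T(A+sB)v(s')$ and $v(s)^T(A+s'B)v(s')$ vanish. Hence $v(s)^TAv(s')=0$, and the form $A$ is zero on the span of $v_1,\dots,v_n$. This span meets $\ker A$ trivially, so its dimension is at most the index of $A$. Thus $n\le k-1=d$.

For small $s$, the point $\psi(\mu+s\nu)\in\pi(Z)$ is obtained by dehomogenizing $v(s)$ and applying $\pi$. It traces a nonconstant rational curve of degree at most $d$. This is (ii). □

*Proof of Theorem 1(b)* Suppose one of the sets in question has a lift with $k\le d+1$ quadrics. The solutions in the relative interior of some face of $P$ have a $d$-dimensional image. Apply Proposition 3 in the affine hull of that face.

Every $e$-dimensional subvariety of the Zariski closure of $V_{d,D}$ has degree at least $D^e$. If $D\ge\max\{5,d+1\}$, both (i) and (ii) are impossible.

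For the graph, cut $Y$ with general hyperplanes. This gives an irreducible curve in the complex graph, of degree at most $2^{d+1}=D-1$. Each coordinate is a rational function of degree at most $D-1$ on this curve, and the degree of a sum is at most the sum of the degrees. Let $i$ be the largest index for which $t_i$ is nonconstant on the curve. Solving the equation of the graph for $t_i^{D^i}$ gives
$$D^i\le(D-1)(1+D+\dots+D^{i-1})=D^i-1,$$
a contradiction. □

*Remark 1* Degeneracy cannot be avoided in Theorem 1(a). Consider a lift of $V_{d,D}$ with fewer than $d\log_2D$ quadrics. By Case 1 above, the feasible points at which the linear independence constraint qualification holds project onto a set of dimension less than $d$.

## 6 Specializations

### 6.1 Compact sets in a fixed space

**Corollary 1** *For $m\ge2$, the maximum of $\kappa(S)$ over compact semialgebraic sets $S\subseteq\mathbb R^m$ is $m+1$.*

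*Proof* Let $T$ consist of the triples $(y,a,b)\in\mathbb R^{m-1}\times\mathbb R^2$ for which $[a,b]$ is a connected component of $\{z:(y,z)\in S\}$. This set is semialgebraic with finite fibers over $y$, so $\dim T\le m-1$. Adding the linear constraints $a\le z\le b$ to the lift of $T$ from Theorem 1(a) gives a lift of $S$ with $m+1$ quadrics.

For the lower bound, take $d=m-1$ and the part of the graph in Theorem 1(b) that lies over $[0,1]^d$. □

### 6.2 Completely positive programs

An nSp0-QCQP with a linear objective and its completely positive relaxation agree in feasibility, optimal value and attainment [2, Theorem 4]. Theorem 2 therefore gives the following.

**Corollary 2** *Problem (1) is equivalent, in this sense, to a completely positive program over the product of an orthant and $d+1$ second-order cones. The matrix variable has order $O(d^2+dsD+I)$.*

No boundedness assumption is needed. By comparison, the reformulation in [2] uses a cone for each quadratic constraint, and the one in [14] uses tensors whose order grows with the degree.

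### 6.3 Rank-one constraints

The condition $X=xx^T$ with $x\in\mathbb R^d$ is usually written as $d(d+1)/2$ quadratic equations.

**Corollary 3** $d\le\kappa(\{(x,xx^T):x\in\mathbb R^d\})\le d+2$.

*Proof* This set is $V_{d,2}$, and Theorem 1(a) gives the upper bound. If $k<d$, Proposition 3 applied to a face as before gives $2^e\le\deg Y\le2^{e-1}$, which is impossible. □

### 6.4 Mixed-integer formulations

The lower bound in Theorem 1(b) remains valid when some variables of the lift are required to be integers. Fixing their values expresses $S$ as a countable union of sets that have ordinary lifts with the same number of quadrics. One of these sets has dimension $d$, and Theorem 1(b) applies to it.

## 7 Conclusions and Future Work

When linear constraints and auxiliary variables are not counted, the worst-case number of quadratic constraints for a semialgebraic set of dimension $d\ge1$ is exactly $d+2$. The failure of constraint qualifications, which in [2] leads to piecewise polyhedral structure and exact convex relaxations, is also what makes a bound independent of the degree possible.

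Two questions remain. For pure lifts, Theorem 1(b) and Proposition 1 show that the worst case is $d+2$ or $d+3$, and we have not determined which. Also, the proof of Theorem 1(a) relies on compactness and resolution of singularities. It would be useful to know how large these lifts must be, and whether rational data always admit rational lifts with $d+2$ quadrics.

## References

1. A. A. Agrachev and Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, Berlin, 2004.
2. L. Bai, J. E. Mitchell, and J.-S. Pang. On conic QPCCs, conic QCQPs and completely positive programs. *Mathematical Programming*, 159:109–136, 2016. Numbering follows the preprint of October 17, 2014.
3. A. I. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry*, 10:1–13, 1993.
4. S. Basu and T. Zell. On projections of semi-algebraic sets defined by few quadratic inequalities. *Discrete & Computational Geometry*, 39:100–122, 2008.
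5. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.
6. S. Burer and H. Dong. Representing quadratically constrained quadratic programs as generalized copositive programs. *Operations Research Letters*, 40:203–206, 2012.
7. M. Fiedler. Expressing a polynomial as the characteristic polynomial of a symmetric matrix. *Linear Algebra and its Applications*, 141:265–270, 1990.
8. R. Fletcher. An exact penalty function for nonlinear programming with inequalities. *Mathematical Programming*, 5:129–150, 1973.
9. D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 14:20–52, 2005.
10. R. Hartshorne. *Algebraic Geometry*. Springer, New York, 1977.
11. J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24:239–277, 1983.
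12. J. W. Helton, S. A. McCullough, and V. Vinnikov. Noncommutative convexity arises from linear matrix inequalities. *Journal of Functional Analysis*, 240:105–191, 2006.
13. H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. *Annals of Mathematics*, 79:109–326, 1964.
14. J. Peña, J. C. Vera, and L. F. Zuluaga. Completely positive reformulations for polynomial optimization. *Mathematical Programming*, 151:405–431, 2015.
15. C. Scheiderer. Sums of squares of regular functions on real algebraic varieties. *Transactions of the American Mathematical Society*, 352:1039–1069, 2000.
16. N. Z. Shor. Quadratic optimization problems. *Soviet Journal of Computer and Systems Sciences*, 25:1–11, 1987.
17. V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik*, 20:238–251, 1973.
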